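# The asymptotic VC dimension of hyperplane arrangement neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hyperplane arrangement neural network maps its input linearly from $\mathbb R^d$ to $\mathbb R^r$, applies $k$ threshold units, and outputs an arbitrary Boolean function of the resulting bits. Wang and Scott bounded its VC dimension by $8\binom{k}{\le r}+O(dk\log 2k)$. We determine this VC dimension up to absolute constants for all $d,r,k$, and up to a factor $1+o(1)$ as $k\to\infty$, uniformly in $d$ and $r$. For $r\ge2$ it is $\binom{k}{\le r}+rd\log_2(k\log_2k)$, with relative error $O(1/\log k)$. For $r=1$ this formula can fail, and the correct value solves an entropy equation. As an application, these networks attain the minimax rate for Lipschitz multi-index classification even when the ambient dimension grows polynomially with the sample size.

## 1 Introduction

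For most neural architectures, the VC dimension is at least proportional to the number of weights, so it says little about overparametrized models. Wang & Scott (2022) identified an exception, the *hyperplane arrangement neural networks* (HANNs). A HANN has $d$ inputs, a linear layer of width $r$ and a threshold layer of width $k$, followed by a network of any size. Their main theorem, proved by sample compression, bounds the VC dimension by

$$8\left(k(d+1)+k(d+1)(1+\lceil\log_2k\rceil)+\binom{k}{\le r}\right).\tag{1}$$

This leaves the true capacity undetermined. In particular, the terms of (1) involving $d$ do not reflect the bottleneck width $r$.

In this work we find the asymptotic value of the VC dimension. For $r\ge 2$, each cell of the arrangement contributes one point, each of the $rd$ first-layer weights contributes about $\log_2k+\log_2\log_2k$ points, and the two contributions add. For $r=1$, the freedom to move the thresholds also matters to leading order.

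Our upper bounds use standard counting methods. The main contribution is a set of constructions showing that these counts are attained.

### 1.1 Related work

**Counting bounds.** Bounding VC dimension by counting sign patterns is classical (Baum & Haussler, 1989; Goldberg & Jerrum, 1995). For threshold networks with $w$ weights and $u$ units, Bartlett et al. (2019) give an upper bound of the form $w(\log_2(u\log_2u)+O(1))$. Thus the shape of our upper bound is familiar. Khavari & Rabusseau (2021) apply polynomial counting to low-rank linear models.

**Lower bounds.** Sakurai (1993) and Maass (1994) showed that threshold networks can have superlinear VC dimension. Csikós et al. (2019) proved the lower bound $\Omega(dk\log k)$ for unions of $k$ halfspaces when $d\ge4$. Together with (1) and the trivial lower bound $\binom{k}{\le r}$, this gives the order of magnitude when the rank constraint is vacuous. It does not give the leading constant or handle a bottleneck. Like Maass (1994) and Bartlett et al. (1998), we store labels in weights selected by one-hot inputs.

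**Parallel hyperplanes.** The case $r=1$ is that of multilevel threshold functions. Olafsson & Abu-Mostafa (1988) and Anthony (2004) bound the number of partitions they induce, and the latter bound is tight up to a constant for fixed $d$ and $k$. We know of no earlier asymptotic formula for their VC dimension that is uniform in $d$.

**Codes and coverings.** We borrow four ideas: covering a cube by random translates (as in Lautemann, 1983), random coding for lossy compression (Shannon, 1959), single-track Gray codes built from necklaces (Hiltgen et al., 1996; Etzion & Paterson, 1996), and Walecki's decomposition of the complete graph (see Alspach, 2008).

## 2 Notations

Let $[k]=\{1,\dots,k\}$ and $\mathbb B=\{\pm1\}$. We set $\operatorname{sgn}(x)=1$ if $x\ge0$ and $-1$ otherwise. Signs and floors act entrywise on vectors. Logarithms are base 2, except for $\ln$, and $H$ is the binary entropy function.

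Constants in $O(\cdot)$ and $\asymp$ are absolute. The phrase "$k$ is large" means that $k$ exceeds an absolute constant. Throughout, $1\le r\le\min\{d,k\}$ and

$$\Phi=\binom{k}{\le r}=\sum_{j=0}^r\binom kj,\qquad \Lambda=\log(k\log k),\qquad \delta=\frac{\log\log k}{\log k}.$$

Since $\Phi\ge k^2/2$ for $r=2$ and $\Phi\ge k^3/6$ for $r\ge3$,

$$rk\log k=O(\Phi/\log k)\qquad\text{whenever } r\ge2.\tag{2}$$

## 3 Hyperplane arrangement neural networks

Any $k$ affine functions on $\mathbb R^r$ realize at most $\binom{k}{\le r}$ sign vectors, with equality when their zero sets are hyperplanes in general position (Buck, 1943).

**Definition 3.1** (Wang & Scott, 2022). The class $\mathtt{HAC}(d,r,k)$ consists of the maps $x\mapsto h(\operatorname{sgn}(\mathbf W^\top x+b))$, where $\mathbf W\in\mathbb R^{d\times k}$ has rank at most $r$, $b\in\mathbb R^k$, and $h:\mathbb B^k\to\mathbb B$ is arbitrary.

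Let $V=V(d,r,k)$ be its VC dimension, the largest size of a set on which it realizes every labeling. Taking one point per cell shows $V\ge\Phi$. The class contains all halfspaces, so $V\ge d+1$.

To state the rank-one result, define

$$\gamma(n)=n\bigl(1-H(k/n)\bigr)\qquad\text{for real } n\ge2k.$$

The ratio $\gamma(n)/n$ increases strictly from $0$ toward $1$. Hence there is a unique $\nu=\nu(d,k)\ge2k$ with $\gamma(\nu)=d\log k$. Our main result is the following.

**Theorem 3.2.**

**(a)** *For all $d,r,k$,*
$$V\asymp\binom{k}{\le r}+rd\log(2k).$$

**(b)** *If $k\ge2$, and either $r\ge2$ or $d\ge k\log k$, then*
$$V=\left(1+O\Big(\frac1{\log k}\Big)\right)\left(\binom{k}{\le r}+rd\log(k\log k)\right).$$

**(c)** *If $r=1$, $d\ge2$ and $k\ge4$, then*
$$V=\left(1+O\Big(\frac{\log\log k}{\log k}\Big)\right)\nu(d,k).$$

The remaining case is elementary: $V(1,1,k)=k+1$. The upper bound in (b) has an explicit form, proved in Appendix A.1.

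**Proposition 3.3.** *Let $p=r(d+k-r)+k$. For every $\varepsilon\in(0,1)$,*
$$V\le\frac{\Phi+1+p\log(6k/\varepsilon)}{1-\varepsilon}.$$

The next two sections prove Theorem 3.2. We first compare it with (1).

**Remark 3.4.** We have $k(d+1)-p=(d-r)(k-r)\ge0$. So Proposition 3.3 with $\varepsilon=1/2$ gives at most half of (1) for all parameters. When $d$ is large, (1) overestimates $V$ by a factor of order $k/r$. For fixed $d$ and $r\ge2$, we get $V\sim k^r/r!$.

**Remark 3.5.** If $\Phi=O(rd\log k)$, part (b) resolves the second-order term:
$$V=\Phi+rd\,(\log k+\log\log k+O(1)).$$
Its hypothesis cannot simply be dropped. For $r=1$ and fixed $d\ge2$, part (c) gives $V\sim2k$, whereas $\Phi+d\Lambda\sim k$.

## 4 A shattering construction

This section proves the lower bound for $r\ge2$.

**Theorem 4.1.** *If $r\ge2$ and $k$ is large, then $V\ge(1-O(1/\log k))(\Phi+rd\Lambda)$.*

The basic ingredient is a point configuration whose translates across a fixed grid produce a constant fraction of all labelings.

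**Proposition 4.2.** *Let $s,m$ be positive integers such that $M=sm$ exceeds a suitable absolute constant. Put $L=\lfloor\log(M\log M)\rfloor-4$ and $N=sL$. There exist $z_1,\dots,z_N\in[0,1)^s$ and $\varphi_1,\dots,\varphi_N:\{0,\dots,m\}^s\to\mathbb B$ such that the map*
$$F:[0,m)^s\to\mathbb B^N,\qquad F(a)=\big(\varphi_i(\lfloor a+z_i\rfloor)\big)_{i\in[N]},$$
*takes at least $2^N/5$ values.*

The proof, in Appendix A.2, bounds a collision probability. Note that $L$ depends only on the total number $sm$ of grid hyperplanes, even when $m=1$. This is what makes Theorem 4.1 uniform in $r$.

*Proof of Theorem 4.1.* Three obstacles remain, and we outline how each is handled.

1. Each point in Proposition 4.2 needs its own table $\varphi_i$. We split the latent coordinates into two blocks. A point uses one block for data and the other for an address identifying its table.
2. The map $F$ misses some labelings. We correct this with masks, each shared by about $\log k$ input coordinates.
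3. We need almost $\Phi$ further points. The construction occupies a vanishing fraction of the cells, and each unused cell supplies one point.

**Parameters.** Set
$$u=\lfloor k^{2/3}\rfloor,\qquad \rho=\min\{r,k-8u\},\qquad m=\lfloor(k-8u)/\rho\rfloor,$$
$$s_1=\lfloor\rho/2\rfloor,\qquad s_2=\lceil\rho/2\rceil,\qquad t=\min\{4,s_1\}.$$
For $\tau\in\{1,2\}$ we have $s_\tau\ge\rho/3$, and hence $k/7\le ms_\tau\le k$. Apply Proposition 4.2 to $(s_\tau,m)$ to obtain $N_\tau,z_i^\tau,\varphi_i^\tau,F_\tau$. Let $\mathcal Y_\tau$ be the image of $F_\tau$, and choose a finite $\mathcal A_\tau\subset[0,m)^{s_\tau}$ with $F_\tau(\mathcal A_\tau)=\mathcal Y_\tau$.

Put $N=N_1+N_2$. Since $\rho\ge r(1-8u/k)$,

$$N=\rho(\Lambda-O(1))\ge(1-O(1/\log k))\,r\Lambda,\qquad N\le2\rho\log k.\tag{3}$$

Let $G=\lfloor(\log k)/12\rfloor$ and $K=5^GGN$, and note that $5^G\le k^{1/5}$. For large $k$,

$$GNK\le k^{-1/3}u^t.\tag{4}$$

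Indeed, if $t=4$, the left side is $O(k^{11/5}\log^4k)$ and the right side has order $k^{7/3}$. If $t<4$, then $\rho\le7$, so the left side is $O(k^{1/5}\log^4k)$ and the right side has order at least $k^{1/3}$.

**Masks.** View $\mathcal Y_\tau^G$ as a subset of $\mathbb B^{G\times N_\tau}$. Its density is at least $5^{-G}$. Draw $\mu^\tau_1,\dots,\mu^\tau_K\in\mathbb B^{G\times N_\tau}$ independently and uniformly. For a fixed $y$, the probability that no entrywise product $\mu^\tau_\kappa\odot y$ lies in $\mathcal Y_\tau^G$ is at most $(1-5^{-G})^K\le e^{-GN}$. There are at most $2^{GN}$ choices of $y$. We may therefore fix the masks so that

$$\text{every } y\in\mathbb B^{G\times N_\tau}\text{ has some }\kappa\in[K]\text{ with }\mu_\kappa^\tau\odot y\in\mathcal Y_\tau^G.\tag{5}$$

**Addresses.** Let $P=\lceil(GN)^{1/t}\rceil$ and $Q=\lceil K^{1/t}\rceil$. By (4), $PQ\le4k^{-1/12}u\le u$. Choose injections
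$$c:[G]\times[N]\to[P]^t,\qquad c':[K]\to\{0,\dots,Q-1\}^t.$$
The *address* $c(g,i)+Pc'(\kappa)$ lies in $[u]^t$ and determines $(g,i,\kappa)$.

**The arrangement.** Write $\mathbb R^r=\mathbb R^{s_1}\times\mathbb R^{s_2}\times\mathbb R^{r-\rho}$, and call the first two factors blocks 1 and 2. Cut every coordinate of both blocks at $1,\dots,m$. Also cut the first $t$ coordinates of each block at $(m+1)\ell$ for $\ell\in[u]$. A cut of coordinate $j$ at $\theta$ is the unit $\operatorname{sgn}(\xi_j-\theta)$. This uses $\rho m+2tu\le k$ hyperplanes. Repeat some of them to reach exactly $k$.

For $c\in[u]^t$, let $\langle c\rangle=(m+1)(c_1,\dots,c_t,1,\dots,1)$, with the length of the block in which it appears. Define
$$o_1(g,i)=\big(z_i^1,\langle c(g,i)\rangle,0\big),\qquad o_2(g,i)=\big(\langle c(g,i)\rangle,z_i^2,0\big).$$
Let $\Delta_\tau(\kappa)\in\mathbb R^r$ equal $(m+1)Pc'(\kappa)$ on the first $t$ coordinates of block $3-\tau$, and zero elsewhere. A *code point* is a point

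$$\xi=o_\tau(g,i)+\Delta_\tau(\kappa)+(a^1,a^2,0),\tag{6}$$

where $\tau\in\{1,2\}$, $g\in[G]$, $i\in[N_\tau]$, $\kappa\in[K]$, $a^1\in\mathcal A_1$ and $a^2\in\mathcal A_2$.

All coordinates of $\xi$ in block $\tau$ lie in $[0,m+1)$. All coordinates in the other block are at least $m+1$. For $j\le t$, the $j$-th of the latter lies in $[(m+1)\ell_j,(m+1)(\ell_j+1))$, where $\ell$ is the address. Consequently, the sign vector of $\xi$ determines, and is determined by, the tuple
$$\big(\tau,g,i,\kappa,\lfloor a^\tau+z_i^\tau\rfloor\big).$$
Call these sign vectors *reserved*. On them we may define

$$h=\mu^\tau_\kappa(g,i)\,\varphi^\tau_i(\lfloor a^\tau+z^\tau_i\rfloor).\tag{7}$$

The grid has at least $u^t(m+1)^{s_2}$ cells and at most $\Phi$ cells. By (4), the number of reserved sign vectors is at most
$$GNK(m+1)^{s_2}\le k^{-1/3}\Phi.$$

There are finitely many code points. Lower every cut slightly, so that no code point lies on a hyperplane and none changes its sign vector. Then perturb the $k$ hyperplanes into general position, again preserving these sign vectors. The new arrangement has exactly $\Phi$ cells. Choose one *anchor* in each cell whose sign vector is not reserved. This gives at least $(1-k^{-1/3})\Phi$ anchors.

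**The shattered set.** Identify $\mathbb R^r$ with the first $r$ coordinates of $\mathbb R^d$, and let $B=\lfloor(d-r)/(G+2)\rfloor$. From the remaining standard basis vectors, choose distinct vectors $e_{\beta,g}$ and $e'_{\beta,\tau}$ for $\beta\in[B]$, $g\in[G]$ and $\tau\in\{1,2\}$. Our set consists of the anchors and the points
$$x_{\beta,\tau,g,i}=o_\tau(g,i)+e_{\beta,g}+e'_{\beta,\tau},\qquad i\in[N_\tau].$$

Fix any labeling $y$ of this set. By (5), for each $(\beta,\tau)$ there are $\kappa(\beta,\tau)\in[K]$ and vectors $a^\tau_{\beta,g}\in\mathcal A_\tau$ such that, for all $g$ and $i$,
$$y(x_{\beta,\tau,g,i})=\mu^\tau_{\kappa(\beta,\tau)}(g,i)\,\varphi_i^\tau(\lfloor a^\tau_{\beta,g}+z_i^\tau\rfloor).$$
Define a linear map $A:\mathbb R^d\to\mathbb R^r$ that is the identity on $\mathbb R^r$, vanishes on unused basis vectors, and satisfies
$$Ae_{\beta,g}=(a^1_{\beta,g},a^2_{\beta,g},0),\qquad Ae'_{\beta,\tau}=\Delta_\tau(\kappa(\beta,\tau)).$$

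Then $Ax_{\beta,\tau,g,i}$ is a code point (6), and (7) gives it the desired label. The anchors are fixed by $A$ and have distinct unreserved sign vectors, so $h$ extends to label them correctly. The composition of $A$, the arrangement and $h$ belongs to $\mathtt{HAC}(d,r,k)$. Hence the set is shattered.

Finally, $BG\ge(1-2/G)d-r-G$, so
$$V\ge(1-k^{-1/3})\Phi+(1-2/G)\,dN-(r+G)N.$$
The last term is $O(rk\log k)=O(\Phi/\log k)$ by (2). Applying (3) completes the proof. ∎

## 5 Rank one

A labeling of a finite set belongs to $\mathtt{HAC}(d,1,k)$ exactly when it is a function of some projection $w^\top x$ and changes at most $k$ times along the sorted projections. Indeed, each of the $k$ units is monotone in a common projection, and conversely a threshold can be placed at each change.

Since $1-H(1/4)>1/6$, we have $\gamma(n)\ge n/6$ for $n\ge4k$. Thus

$$\max\{2k,d\log k\}\le\nu\le\max\{4k,6d\log k\}.\tag{8}$$

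The next two propositions are proved in Appendices A.3 and A.4.

**Proposition 5.1.** *If $n=V(d,1,k)\ge2k$, then $\gamma(n)\le1+d\log(enk/d)$. Consequently, $V(d,1,k)=O(k+d\log 2k)$ for all $d,k$.*

**Proposition 5.2.** *For large $k$, we have $V(2,1,k)\ge2k$ and $V(d,1,k)\ge(d-1)(\lfloor\Lambda\rfloor-4)$.*

These lower bounds suffice for small and for large $d$. In between we use the following estimate, proved in Appendix A.5. The *weight* of a word in $\mathbb B^N$ is its number of $+1$ entries.

**Proposition 5.3.** *Let $N\ge6$ be even and $0<\alpha\le1/2$. Fix a word in $\mathbb B^N$. A uniformly random word of the same weight is within Hamming distance $\alpha N$ of it with probability at least $N^{-4}2^{-N(1-H(\alpha))}$.*

Put $d_0=\lceil k/\log^3k\rceil$.

**Theorem 5.4.** *If $k$ is large and $d_0\le d\le k$, then $V(d,1,k)\ge(1-O(\delta))\nu$.*

*Proof.* We arrange the labels into words and use the weights to order the words so that consecutive ones are close.

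Let $\alpha=k/\nu$, and let $N$ be the largest even integer at most $(1-30\delta)\nu/d$. Set
$$K=\lceil\log^{11}k\rceil,\qquad G=d-K,\qquad M=\lceil k/\log^8k\rceil.$$
By (8), $\log k\le\nu/d\le4\log^3k$. Therefore

$$N\le4\log^3k,\qquad (1-O(\delta))\nu\le GN\le6k\log k,\qquad \alpha NG\le(1-30\delta)k.\tag{9}$$

**A short ordering exists with high probability.** Fix $y\in\mathbb B^{G\times N}$. Let $\sigma=(\sigma_g)_{g\in[G]}$ be independent uniform permutations of $[N]$. Form the word $Y_g$ by placing $y_{g,i}$ in position $\sigma_g(i)$. Let $T(y,\sigma)$ be the minimum, over orderings of the $G$ words, of the sum of Hamming distances between consecutive words. We claim that

$$\Pr\big(T(y,\sigma)+N>k\big)\le\exp(-k/\log^9k).\tag{10}$$

The weights of the words do not depend on $\sigma$. Divide each weight class, in a fixed way, into layers of $M$ words, leaving fewer than $M$ words over. Join two words in consecutive layers of a class if their distance is at most $\alpha N$.

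Consider the bipartite graph between one such pair of layers, with edge set $E$. By permutation symmetry, every degree has the same binomial distribution. Call its mean $\lambda$. Since $N(1-H(\alpha))\le\log k-30\log\log k$, Proposition 5.3 gives
$$\lambda\ge\frac{M\log^{30}k}{kN^4}\ge\log^6k.$$
A minimum vertex cover $C$ satisfies
$$|E|\le\sum_{v\in C}\deg v\le\lambda|C|+\sum_v(\deg v-\lambda)_+.$$
Each degree has variance at most $\lambda$, so taking expectations yields $\lambda M\le\lambda\,\mathbb E|C|+2M\sqrt\lambda$. By König's theorem, a maximum matching has size $|C|$. On average it therefore misses at most $2M/\log^3k$ words of the later layer.

Take a maximum matching for every consecutive pair of layers. Together they partition all the words into paths, counting isolated words as paths. Each path starts at a leftover word, a word in a first layer, or an unmatched word of a later layer. The expected number of paths is thus at most $2M(N+1)+2G/\log^3k$. Concatenating the paths and using (9),
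$$\mathbb ET\le\alpha NG+2MN(N+1)+\frac{2GN}{\log^3k}\le(1-30\delta)k+O\Big(\frac{k}{\log^2k}\Big).$$
In particular, $\mathbb ET+N\le(1-\delta)k$.

Changing one permutation changes $T$ by at most $2N$. The bounded differences inequality (McDiarmid, 1989) gives
$$\Pr(T-\mathbb ET\ge\delta k)\le\exp\Big(-\frac{2\delta^2k^2}{G(2N)^2}\Big)\le\exp\Big(-\frac{\delta^2k}{32\log^6k}\Big),$$
which proves (10).

**The shattered set.** Draw $K$ independent families $\sigma^1,\dots,\sigma^K$. By (9) and (10), the probability that some $y$ has $T(y,\sigma^\kappa)+N>k$ for every $\kappa$ is at most $2^{6k\log k}e^{-k\log^2k}<1$. Fix families for which this does not happen, and define
$$x_{g,i}=\big(e_g,\sigma^1_g(i),\dots,\sigma^K_g(i)\big)\in\mathbb R^G\times\mathbb R^K=\mathbb R^d.$$

Given $y$, choose $\kappa$ with $T(y,\sigma^\kappa)+N\le k$. Let $\pi(g)\in[G]$ be the position of word $g$ in an optimal ordering. There is a vector $w$ with
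$$w^\top x_{g,i}=\pi(g)+G\sigma^\kappa_g(i).$$
These projections are distinct. In increasing order, they list the first letters of the ordered words, then the second letters, and so on. The labels change at most $T(y,\sigma^\kappa)+N-1\le k$ times. Hence all $GN$ points are shattered, and (9) finishes the proof. ∎

We can now assemble the main result.

*Proof of Theorem 3.2.* For $k$ below any fixed constant, Proposition 3.3 and $V\ge d+1$ give $V\asymp d$. All three parts follow in that case, using (8) for (c). So let $k$ be large.

*Part (b).* Proposition 3.3 with $\varepsilon=1/\log k$ gives $V\le(1+O(1/\log k))(\Phi+p\Lambda)$, and $p\le rd+2rk$. The term $2rk\Lambda$ is $O(\Phi/\log k)$ if $r\ge2$, by (2). It is $O(rd\Lambda/\log k)$ if $d\ge k\log k$. This proves the upper bound.

The lower bound for $r\ge2$ is Theorem 4.1. For $r=1$ and $d\ge k\log k$, it follows from Proposition 5.2, since $\Phi=k+1=O(d)$.

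*Part (a).* For $r\ge2$, use (b). For $r=1$, use Propositions 5.1 and 5.2 together with $V\ge k+1$.

*Part (c).* Suppose first that $d\ge d_0$. Proposition 5.1 gives $V/d=O(\log^3k)$. If $V\ge2k$, it then gives $\gamma(V)\le(1+O(\delta))\gamma(\nu)$. As $\gamma(n)/n$ is increasing and $\nu\ge 2k$, we conclude in either case that $V\le(1+O(\delta))\nu$.

For $d_0\le d\le k$, the lower bound is Theorem 5.4. For $d>k$, we have $k/\nu\le1/\log k$, so $H(k/\nu)=O(\delta)$ and $\nu=(1+O(\delta))d\log k$. Proposition 5.2 then supplies the lower bound.

Finally, let $2\le d<d_0$ and put $\alpha_0=k/\nu(d_0,k)$. The inequality $1-H(\alpha)\ge2(1/2-\alpha)^2$ gives $4k(1/2-\alpha_0)^2\le d_0\log k$. Hence $\nu(d_0,k)=2k(1+O(1/\log k))$. Both $V$ and $\nu$ are nondecreasing in $d$. By Proposition 5.2 and the case $d=d_0$, both lie between $2k$ and $2k(1+O(\delta))$. ∎

## 6 Minimax-optimality for Lipschitz multi-index models

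Fix $r$ and $L>0$. Let $\mathcal P_d$ be the set of distributions on $\mathbb R^d\times\mathbb B$ with $\|X\|_2\le1$ and $\Pr(Y=1\mid X=x)=g(U^\top x)$. Here $U\in\mathbb R^{d\times r}$ has orthonormal columns, $g$ is $L$-Lipschitz, and both are unknown. Write $R$ for the misclassification risk and $R^*$ for the Bayes risk.

**Corollary 6.1.** *Let $n\ge2$ and $k=\lceil n^{1/(r+2)}\rceil\ge r$. Let $\hat f_n$ minimize the empirical risk over $\mathtt{HAC}(d,r,k)$ on $n$ i.i.d. samples. Then*
$$\sup_{\mathcal P_d}\big(\mathbb ER(\hat f_n)-R^*\big)\le C_{r,L}\left(n^{-1/(r+2)}+\sqrt{\frac{d\log n}{n}}\right).$$

*Proof.* The expected risk of an empirical risk minimizer exceeds the best risk in its class by $O(\sqrt{V/n})$ (Shalev-Shwartz & Ben-David, 2014, Theorem 6.8). By Theorem 3.2(a), this is within the stated bound.

For the approximation error we use the histogram argument of Wang & Scott. Cut each coordinate of $U^\top x\in[-1,1]^r$ at $\lfloor k/r\rfloor$ equally spaced interior values. The cells have diameter $D\le2r^{3/2}/k$. Give each cell its more probable label. A cell contributes excess risk only if $g-1/2$ changes sign on it, and then $|2g-1|\le2LD$ throughout the cell. The total excess risk of this classifier is at most $2LD$. ∎

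The rate $n^{-1/(r+2)}$ cannot be improved even for $d=r$ (Audibert & Tsybakov, 2007, Theorem 3.5). So $\hat f_n$ is minimax-optimal whenever $d=O(n^{r/(r+2)}/\log n)$. The same argument using (1) requires $d=O(n^{(r-1)/(r+2)}/\log n)$, which excludes $r=1$.

## 7 Discussion

Theorem 3.2 gives the order of the VC dimension of HANNs for all parameters, and its leading term whenever $k\to\infty$. Two finer questions remain open. For $r=1$ and $d<k\log k$, our error term is too large to identify a second-order term. For fixed $d\ge r\ge2$, Proposition 3.3 with $\varepsilon=1/\Phi$ gives $0\le V-\Phi=O(k\log k)$, but we have not determined the order of this difference.

## A Proofs

### A.1 Proof of Proposition 3.3

We use the following form of Warren's bound (Anthony & Bartlett, 1999, Theorem 8.3). If $m\ge p$, then $m$ polynomials of degree at most $D$ in $p$ real variables realize at most $2(2emD/p)^p$ binary sign vectors.

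Let $x_1,\dots,x_n$ be shattered, with $n=V$. Then $nk\ge(d+1)k\ge p$. Since $h$ is arbitrary, we may permute the units so that the first $r$ columns of $\mathbf W$ span its column space. Thus $\mathbf W=U[I_r\mid C]$ with $U\in\mathbb R^{d\times r}$ and $C\in\mathbb R^{r\times(k-r)}$.

The $nk$ entries of the vectors $\mathbf W^\top x_i+b$ are polynomials of degree at most 2 in the $p$ entries of $(U,C,b)$. They realize at most $2(4enk/p)^p$ sign matrices. Each matrix assigns at most $\Phi$ distinct sign vectors to the points, so it supports at most $2^\Phi$ labelings. Therefore
$$n\le\Phi+1+p\log(4enk/p).$$
Apply $\log x\le(x/e)\log e$ with $x=e\varepsilon n/(p\log e)$. This gives
$$p\log(4enk/p)\le\varepsilon n+p\log\frac{4k\log e}{\varepsilon}\le\varepsilon n+p\log\frac{6k}\varepsilon.$$
Rearranging proves the claim. ∎

### A.2 Proof of Proposition 4.2

Choose the $z_i$ and all entries of the tables $\varphi_i$ independently and uniformly. Independently of these, draw $a,a'$ independently and uniformly from $[0,m)^s$. Put $D=\|a-a'\|_1$. Given $a,a'$,
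$$\Pr\big(\lfloor a+z_i\rfloor=\lfloor a'+z_i\rfloor\big)=\prod_{j=1}^s(1-|a_j-a'_j|)_+\le e^{-D}.$$
When the floors differ, the two table entries agree with probability $1/2$. Conditional independence over $i$ gives
$$\Pr\big(F(a)=F(a')\big)\le2^{-N}\,\mathbb E(1+e^{-D})^N.$$
The density of $a-a'$ is at most $m^{-s}$. We split the expectation into three ranges.

*The range $D\ge\ln N$.* It contributes at most $(1+1/N)^N\le e$.

*The range $1\le D<\ln N$.* Here $1+e^{-D}\le\sqrt2$. The $\ell_1$ ball of radius $\ln N$ has volume $(2\ln N)^s/s!$, and $s!\ge(s/e)^s$. The contribution is therefore at most
$$\left(\frac{2^{L/2}\cdot2e\ln N}{M}\right)^s.$$
Since $2^L\le M\log M$ and $N\le2M\log M$, this is at most $1$ for large $M$.

*The range $D<1$.* On $[0,1]$, the derivative of $\ln(1+e^{-D})$ is at most $-1/4$. Hence $1+e^{-D}\le2e^{-D/4}$, and the contribution is at most
$$2^Nm^{-s}\int_{\mathbb R^s}e^{-N\|v\|_1/4}\,dv=2^N\Big(\frac8{mN}\Big)^s=\Big(\frac{8\cdot2^L}{ML}\Big)^s\le1.$$
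The last step uses $2^L\le(M\log M)/16$ and $L\ge(\log M)/2$.

The total is at most $e+2<5$. So some fixed choice of the $z_i$ and $\varphi_i$ satisfies $\Pr_{a,a'}(F(a)=F(a'))\le5\cdot2^{-N}$. By Cauchy–Schwarz, this probability is at least the reciprocal of the number of values of $F$. ∎

### A.3 Proof of Proposition 5.1

Let $S$ be a shattered set of size $n$. Given a labeling $y$, choose $w$ along which it changes at most $k$ times. For each change, select a point whose projection is the first one after that change. The selected set $J$ has at most $k$ elements, and for some $y_0\in\mathbb B$,
$$y(x)=y_0\,(-1)^{|\{x'\in J\,:\,w^\top(x-x')\ge0\}|}\qquad(x\in S).$$

Since $n\ge2k$, there are at most $\binom n{\le k}\le2^{nH(k/n)}$ choices of $J$. For fixed $J$ and $y_0$, the labeling is determined by the signs of at most $nk$ linear forms in $w\in\mathbb R^d$. These realize at most $\binom{nk}{\le d}\le(enk/d)^d$ sign vectors. Hence
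$$2^n\le2\cdot2^{nH(k/n)}(enk/d)^d,$$
which is the first claim.

If $n\ge4k$, it follows that $n/6\le1+d\log(ek)+d\log(n/d)$. Since $\log x\le x/12+O(1)$, this gives $n=O(d\log2k)$. ∎

### A.4 Proof of Proposition 5.2

**The planar bound.** This uses Walecki's zigzag paths. Place vertex $j\in\mathbb Z_{2k}$ on the unit circle at angle $\pi j/k$. For $c\in\{0,\dots,k-1\}$, project onto the direction at angle $\pi(c+1/4)/k$. The projections decrease strictly in the order
$$c,\ c+1,\ c-1,\ c+2,\ c-2,\ \dots,\ c+k.$$
Consecutive vertices have sum $2c$ or $2c+1$ modulo $2k$, so these $k$ paths are edge-disjoint. Any labeling of the $2k$ vertices has at most $k^2$ oppositely labeled pairs. Some path therefore has at most $k$ label changes, and the vertices are shattered.

**The high-dimensional bound.** This adapts the necklace construction of single-track Gray codes. Let $L=\lfloor\Lambda\rfloor-4$, and index the coordinates of $\mathbb B^L$ by $\mathbb Z_L$. By Burnside's lemma, the number $R$ of orbits under cyclic rotation satisfies
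$$R\le\frac{2^L+(L-1)2^{L/2}}L\le\frac{2^{L+1}}L\le\frac k4.$$

Choose a maximal connected subset of the cube that contains the all-ones word $\mathbf 1$ and has at most one word from each orbit. It meets every orbit. Otherwise, some cube edge would join an orbit that it meets to one that it misses, and a rotation of that edge would enlarge the subset.

Traversing a spanning tree of this subset gives a walk $v(0),\dots,v(T)$ that meets every orbit, with $v(0)=v(T)=\mathbf 1$ and $T\le2R$. Define
$$\psi(\ell T+\theta)=v_{\ell\bmod L}(\theta)\qquad\text{for integers }0\le\ell<2L,\ 0\le\theta<T.$$
Each step of the walk changes one coordinate, and every coordinate starts and ends at $+1$. Thus $\psi$ changes at most $2T\le k$ times.

Take the points $x_{g,j}=(e_g,jT)\in\mathbb R^{d-1}\times\mathbb R$ for $g\in[d-1]$ and $0\le j<L$. Given a labeling, the word $(y_{g,j})_j$ is a rotation of a word on the walk. That is, $y_{g,j}=v_{\ell_g+j}(\theta_g)$ for some $0\le\ell_g<L$ and $0\le\theta_g<T$. Set $w_g=\ell_gT+\theta_g$ and $w_d=1$. Then $\psi(w^\top x_{g,j})=y_{g,j}$, so these $(d-1)L$ points are shattered. ∎

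### A.5 Proof of Proposition 5.3

By symmetry, assume that the weight $\omega$ is at most $N/2$. The distance equals $2J$, where
$$\Pr(J=j)=P_\omega(j):=\binom\omega j\binom{N-\omega}j\Big/\binom N\omega,\qquad\mathbb EJ=\frac{\omega(N-\omega)}N.$$
Let $j=\lfloor\alpha N/2\rfloor$. If $j\ge\mathbb EJ$, Markov's inequality gives $\Pr(J\le j)\ge1/(j+1)\ge1/N$, which suffices.

Suppose instead that $j<\mathbb EJ$. For an integer $w$ with $\omega\le w<N/2$, put $A=w+1$ and $B=N-w$. Then $j<A<B$, and
$$j\le\frac{w(N-w)}N\le\frac{AB}{A+B}.$$
It follows that $B^2(A-j)-A^2(B-j)=(B-A)\big(AB-j(A+B)\big)\ge0$. Therefore
$$\frac{P_{w+1}(j)}{P_w(j)}=\frac{A^2(B-j)}{B^2(A-j)}\le1.$$
With $n=N/2$, we obtain $P_\omega(j)\ge P_n(j)\ge2^{-N}\binom nj^2$.

Finally, $\binom nj\ge2^{nH(j/n)}/(n+1)$. Concavity of $H$ gives $n\big(H(\alpha)-H(j/n)\big)\le nH(1/n)\le\log(en)$. Hence, for $n\ge3$,
$$\binom nj\ge\frac{2^{nH(\alpha)}}{en(n+1)}\ge\frac{2^{nH(\alpha)}}{N^2}.$$
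Squaring and multiplying by $2^{-N}$ completes the proof. ∎
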